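# Optimal Convergence Rates for Normalized Radial Basis Function Nets With Sampled Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu, Krzyżak, and Yuille (1994) bounded by $O(n^{-2q/(2q+d)})$ the squared $L_2$ error with which a normalized radial basis function (RBF) net with $n$ sampled centers approximates a function of $d$ variables and smoothness $q$. We improve this to $O(n^{-2\min(q,s)/d})$ for every kernel of finite order $s>d/2$, which is optimal for $q\le s$. The class contains the window, Epanechnikov, and exponential kernels. No positive definiteness, vanishing moments, or smoothness of the input density is needed, and the receptive field stays fixed. Every rapidly decreasing smooth kernel comes arbitrarily close to the exponent $2q/d$ for all $q$. For kernels with no regularity, and $d\ge2$, $q>1$, the best possible exponent is shown to be $2q/(2q+d-2)$. As a consequence, clipped least squares fitting of the output weights is consistent, and for $q\le s$ it is minimax optimal with $N^{d/(2q+d)}$ hidden units for $N$ samples.*

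**Keywords**—Normalized radial basis function networks, Convergence rate, Convolution equations, Least squares estimator, Receptive field size.

## 1. INTRODUCTION

The simplest way to train an RBF net is to center the hidden units at some of the observed inputs and to fit only the output weights. Xu, Krzyżak, and Yuille (1994), cited below as XKY, called the normalized net of this kind *type-I*. They observed that the kernel regression estimator (KRE) is such a net, and deduced the rate $O(n^{-2q/(2q+d)})$ for approximation and for estimation (their Theorems 16 and 12). They asked whether least squares training is consistent and whether it does better.

Later work has followed three lines. Normalized nets with all parameters trained were analyzed by Krzyżak and Schäfer (2005). For unnormalized nets with well-placed centers, the exponent $2q/d$ is known for certain smooth units (Mhaskar, 1996), for kernels such as surface splines (DeVore & Ron, 2010), and for kernels whose Fourier transform is positive and decays like a power (Narcowich, Ward, & Wendland, 2006; for recent refinements see Karvonen, Santin, & Wenzel, 2025; Wenzel, 2026). For random centers, the closest results we know concern positive definite kernels and carry logarithmic factors (Rudi, Camoriano, & Rosasco, 2015; Bach, 2017). Krieg and Sonnleitner (2020) determined when such factors are absent in recovery from random function values.

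Two obstacles separate these results from type-I nets. The Fourier transforms of common kernels vanish on infinitely many spheres, so one cannot divide by them. Also, the denominator of the net is random, is as rough as the kernel, and has fluctuations that can far exceed the accuracy sought.

This paper overcomes both. First, we prove the rate $O(n^{-2\min(q,s)/d})$ for kernels of order $s$, with a matching lower bound for $q\le s$. Second, for rapidly decreasing kernels we obtain rates with no lower bound at all on the Fourier transform. Third, we find the exact exponent that can be guaranteed for an arbitrary kernel. Fourth, we answer the question of XKY affirmatively for a clipped least squares estimator of type-I.

Section 2 connects the nets with convolution equations. Section 3 describes the results informally, and Section 4 states them. Section 5 treats the receptive field, and Section 6 concludes. All proofs are in the appendix.

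## 2. RBF NETS, CONVOLUTION EQUATIONS AND THEIR CONNECTIONS

### 2.1. RBF Networks

Let $X_1,X_2,\dots$ be independent with law $\mu$ and density $p$ on $R^d$. Errors are measured on a compact set $Q$ with nonempty interior. Write $Q_t=\{x:\operatorname{dist}(x,Q)\le t\}$ and $B_r=\{x:|x|<r\}$. Throughout, for some $0<\eta\le1$,

$$p\le p_1\ \text{ on }R^d,\qquad p\ge p_0>0\ \text{ on }Q_{3\eta}.\tag{1}$$

Any bounded continuous density that is positive on $Q$ qualifies.

A *kernel* is an even, bounded, nonnegative, square integrable function $K$ that is bounded away from zero near the origin. Every even function satisfying condition (8) of XKY is a kernel. With $K_h(x)=h^{-d}K(x/h)$ and $0/0=0$, the type-I net is

$$f_n(x)=\frac{\sum_{i=1}^n w_iK_h(x-X_i)}{\sum_{i=1}^nK_h(x-X_i)}.\tag{2}$$

Outputs are scalar; vector outputs are handled coordinatewise. The approximation error is

$$\mathcal E_n(f,h)=E\inf_{w\in R^n}\int_Q|f-f_n|^2\,d\mu.\tag{3}$$

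Its square root is a seminorm in $f$, bounded by the norm of $L_2(Q,\mu)$. A bound on (3) gives the same rate in probability.

We write $\|\cdot\|$ and $\|\cdot\|_A$ for the Lebesgue $L_2$ norms on $R^d$ and on $A$. Elements of $L_2(A)$ are extended by zero, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $n$, $h$, or $f$.

### 2.2. Convolution Equations and Their Connections to RBF Nets

Split $\{1,\dots,n\}$, $n\ge2$, into two halves whose sizes differ by at most one. For each half $I$ put

$$S_I(x)=\frac1n\sum_{i\in I}K_h(x-X_i).$$

The numerator of (2) has to approximate $f$ times the denominator. We let the centers of each half approximate the product $fS_I$ that belongs to the *other* half. This reduces the problem to the equation $K_h*g=fS_I$ on $Q$.

**LEMMA 1.** *Let $h\le\eta$ and $s\ge d/2$. Suppose that $K_h$ agrees on $Q-Q_{3\eta}$ with a function $k$ such that*

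$$\int_{|\xi|\ge R}|\hat k|^2\,d\xi\le B(1+R)^{d-2s}\quad\text{for all }R\ge0.\tag{4}$$

*For each half $I$, let $g_I\in L_2(Q_{2\eta})$ depend measurably on $(X_i)_{i\in I}$ only. Then*

$$\mathcal E_n(f,h)\le C\sum_I\Big\{E\|fS_I-K_h*g_I\|_Q^2+Bn^{-2s/d}E\|g_I\|^2\Big\}+Ch^{-d}e^{-cnh^d}\|f\|_Q^2 .$$

## 3. MAIN RESULTS: HEURISTIC DESCRIPTIONS

### 3.1. Mathematical Terms

Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For real $q$, the Sobolev space $H^q$ has norm $\|f\|_{H^q}=\|\langle\xi\rangle^q\hat f\|$.

A kernel has **order** $s>d/2$ if $K=K_0+K_1$, where:

- $K_1$ has bounded derivatives of all orders and is real analytic (for example, zero) on $|x|>1$;
- $K_0$ vanishes for $|x|>1$ and, for all large $|\xi|$,

$$c|\xi|^{-s}\le\max_{|\zeta-\xi|\le1}|\hat K_0(\zeta)|\le C|\xi|^{-s}.\tag{5}$$

The maximum in (5) allows the transform to vanish and change sign.

A kernel is **rapidly decreasing of smoothness** $s\ge d/2$ if, for every multi-index $\alpha$, the function $x^\alpha K$ is bounded and satisfies (4) with some $B=B_\alpha$. For $s=d/2$ this requires only decay. Schwartz kernels qualify for every $s$.

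### 3.2. Main Results

**3.2.1. Convergence Rate of Approximation Error.** The KRE uses the weights $w_i=f(X_i)$. Theorem 1 shows that other weights, on the same centers, give the exponent $2\min(q,s)/d$. Since $2s/d>1$, this exceeds $2q/(2q+d)$ for every $q$. For the window kernel with $d=3$ and $q=2$, the rate $n^{-4/7}$ becomes $n^{-4/3}$, which is optimal.

**3.2.2. Dependence on the Kernel.** If only an upper bound on the Fourier transform is known, Theorem 2 gives the exponent $2qs/[d(q+s)]$. It equals the exponent of XKY at $s=d/2$ and increases to $2q/d$. For a smooth input density, Theorem 3 improves the exponent of XKY to $2q/(2q+d-2)$ with no regularity of the kernel. It also exhibits a continuous radial kernel for which no larger exponent is possible. Thus the regularity assumption in Theorem 1 cannot simply be dropped.

**3.2.3. The Least Squares Estimator.** The KRE uses $N$ hidden units to reach the risk $N^{-2q/(2q+d)}$. By Theorem 4, least squares reaches it with $N^{d/(2q+d)}$ units and no penalty term.

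**3.2.4. Origin of the Tools.** Solvability of convolution equations under conditions like (5) goes back to Ehrenpreis (1960) and Hörmander (1962). Lemma 4 adapts a commutator argument of Hörmander (1955) for differential operators. Lemma 2 uses the repeated sampling of residuals of Wasilkowski and Woźniakowski (2007) and Krieg (2019). The variance gain of $h^2$ in Theorem 3(A) is familiar from graph Laplacians (Singer, 2006). The passage from approximation to estimation is a theorem of Mourtada, Vaškevičius, and Zhivotovskiy (2021), and Theorem 1(B) is a standard width argument. What we believe to be new is the treatment of the random denominator, the resulting rates for (2), and the lower bound in Theorem 3(B).

## 4. CONVERGENCE RATES AND STATISTICAL CONSISTENCY

### 4.1. Convergence Rates in Approximation

**THEOREM 1.** (Optimal $L_2$ rate, kernels of finite order.) *Let $q>0$.*

*(A) Let $K$ have order $s$, and fix any $h\in(0,\eta]$. There is a constant $C$, depending on $h$, such that for all $f\in H^q$ and $n\ge2$,*

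$$\mathcal E_n(f,h)\le C\,n^{-2\min(q,s)/d}\,\|f\|_{H^q}^2 .$$

*(B) For every kernel and every $h>0$,*

$$\sup_{\|f\|_{H^q}\le1}\mathcal E_n(f,h)\ge c\,n^{-2q/d}.$$

*The same holds for any rule that chooses the centers and receptive fields from the inputs alone.*

**THEOREM 2.** ($L_2$ rate, rapidly decreasing kernels.) *Let $K$ be rapidly decreasing of smoothness $s$, let $q>0$, and put $h_n=n^{-s/[d(q+s)]}$. Then*

$$\mathcal E_n(f,h_n)\le C\,n^{-2qs/[d(q+s)]}\,\|f\|_{H^q}^2 .$$

*In particular, every Schwartz kernel attains $O(n^{-2q/d+\varepsilon})$ for all $q,\varepsilon>0$.*

**THEOREM 3.** (Exact exponent, arbitrary kernels.) *Let $d\ge2$, $q>1$, $m=\lceil q\rceil$, and $\theta=2q/(2q+d-2)$.*

*(A) Suppose that $\int|x|^m|K|\,dx<\infty$ and that $p$ has bounded continuous derivatives up to order $m$. For $h_n=n^{-1/(2q+d-2)}$,*

$$\mathcal E_n(f,h_n)\le Cn^{-\theta}\|f\|_{H^q}^2.$$

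*If $|f|\le M$ on $Q$ and the output is clipped to $[-M,M]$, the rate $O(n^{-\theta})$ also holds for bounded signed $K$ with $\int K=1$ and the same moment condition. This includes the higher-order kernels of XKY.*

*(B) Let $Q$ be the closure of $B_4$, and let $p$ be any compactly supported density satisfying (1). There are a continuous, compactly supported radial kernel $K$, integers $n_k\to\infty$, and functions $f^{[k]}$ bounded in $H^q$ with the following property. On events of probability tending to one,*

$$\inf_{h>0}\ \inf_{w}\int_Q|f^{[k]}-f_{n_k}|^2\,d\mu\ \ge\ n_k^{-\theta-3q/k}.$$

### 4.2. Convergence of the Least Squares Estimator

Let $(X_i,Y_i)$, $i\le N$, be i.i.d., with $E\{Y^2|X\}\le M^2$ and $f(x)=E\{Y|X=x\}$. Use $X_1,\dots,X_n$, $n<N$, as centers. Let $w$ be the minimizer of smallest norm of

$$\sum_{n<i\le N,\ X_i\in Q}|Y_i-f_n(X_i)|^2 ,$$

and let $\hat f_{n,N}$ be the resulting net, clipped to $[-M,M]$. Put $\mathcal R_{n,N}=E\int_Q|\hat f_{n,N}-f|^2d\mu$.

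**THEOREM 4.** (Consistency and $L_2$ rate, least squares.)

*(A) Suppose either that $K$ has finite order and $h\le\eta$ is fixed, or that $K$ is rapidly decreasing, $h\to0$, and $nh^d/\log n\to\infty$. If $n\to\infty$ and $n/N\to0$, then $\mathcal R_{n,N}\to0$.*

*(B) Let $K$ have order $s$, let $h\le\eta$ be fixed, and let $f$ agree on $Q$ with a function in $H^q$, $0<q\le s$. For $n=\lceil N^{d/(2q+d)}\rceil$,*

$$\mathcal R_{n,N}=O(n^{-2q/d})=O(N^{-2q/(2q+d)}).$$

The last expression is the minimax rate for smoothness $q$ (Stone, 1982).

### 4.3. Examples for Specific Basis Functions

The following orders are verified at the end of the appendix.

| Kernel | Order $s$ |
|---|---|
| Window, $I_{\{\lvert x\rvert\le1\}}$ | $(d+1)/2$ |
| $(1-\lvert x\rvert^2)_+^{\,b}$, $b>0$ (Epanechnikov: $b=1$) | $b+(d+1)/2$ |
| $\exp(-\lvert x\rvert^b)$, $0<b<2$ | $d+b$ |
| $1/(1+\lvert x\rvert^b)$, $b>d/2$ not an even integer | $d+b$ |

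More generally, take any radial kernel supported in the unit ball whose profile has finitely many pieces, each $C^\infty$ up to its endpoints. Either it is $C^\infty$, and Theorem 2 applies with every $s$, or it has an order $s\ge(d+1)/2$, and Theorem 1 applies.

The Gaussian falls under Theorem 2. For that kernel one can also use very wide fields, whose span tends to a space of polynomials (Lee, Yoon, & Yoon, 2007). The interest of Theorem 2 lies in general kernels and narrow fields.

Some restriction on $q$ in Theorem 1 is necessary. With the window kernel, (2) has at most $2n$ jumps on any line and is constant between them. Its squared error for $f(x)=x_1$ is therefore at least $cn^{-2}$. For $d=1$ this equals $cn^{-2s/d}$.

## 5. SELECTION OF THE SIZE OF RECEPTIVE FIELD

For a kernel of finite order, the rate requires no tuning of $h$. One fixed $h\le\eta$ is rate optimal for all $q\le s$ at once, because the weights undo the smoothing. The order is determined by the singularities of $K$ and not by its tail. The advantage of light tails that XKY found in their KRE bounds is therefore absent from Theorem 1.

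When the Fourier transform has no lower bound, our estimate has two competing components.

**THEOREM 5.** ($L_2$ error.) *Let $K$ be rapidly decreasing of smoothness $s$, let $q>0$, and let $n^{-1/d}\le h\le\eta$. Then*

$$\mathcal E_n(f,h)\le C\big\{h^{2q}+(nh^d)^{-2s/d}+h^{-d}e^{-cnh^d}\big\}\|f\|_{H^q}^2 .$$

The last term accounts for regions with too few centers. The first two should be compared with $h^{2q}+(nh^d)^{-1}$ in Theorem 20 of XKY. The term $h^{2q}$ now needs neither vanishing moments nor continuity of $p$, and the second term is raised to the power $2s/d\ge1$.

## 6. CONCLUSIONS

For a kernel of order $s$ and smoothness $q\le s$, neither normalization nor random placement of the centers costs anything in the rate of approximation or estimation. For arbitrary kernels and spherical receptive fields, the best guaranteed exponent is $2q/(2q+d-2)$.

All our results use (1). They do not cover the arbitrary input laws that XKY allow for Lipschitz functions, nor pointwise errors. Except in the example of Section 4.3, we do not prove that Theorem 1(A) is sharp for $q>s$. Unclipped least squares, and upper bounds for centers found by clustering, are not treated.

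## REFERENCES

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, **18**(21), 1–38.

DeVore, R., & Ron, A. (2010). Approximation using scattered shifts of a multivariate function. *Transactions of the American Mathematical Society*, **362**, 6205–6229.

Ehrenpreis, L. (1960). Solution of some problems of division, IV. *American Journal of Mathematics*, **82**, 522–588.

Hörmander, L. (1955). On the theory of general partial differential operators. *Acta Mathematica*, **94**, 161–248.

Hörmander, L. (1962). On the range of convolution operators. *Annals of Mathematics*, **76**, 148–170.

Karvonen, T., Santin, G., & Wenzel, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, **49**, 385–403.

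Krieg, D., & Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

Krzyżak, A., & Schäfer, D. (2005). Nonparametric regression estimation by normalized radial basis function networks. *IEEE Transactions on Information Theory*, **51**, 1003–1010.

Lee, Y. J., Yoon, G. J., & Yoon, J. (2007). Convergence of increasingly flat radial basis interpolants to polynomial interpolants. *SIAM Journal on Mathematical Analysis*, **39**, 537–553.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, **8**, 164–177.

Mourtada, J., Vaškevičius, T., & Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Narcowich, F. J., Ward, J. D., & Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constructive Approximation*, **24**, 175–186.

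Rudi, A., Camoriano, R., & Rosasco, L. (2015). Less is more: Nyström computational regularization. arXiv:1507.04717.

Singer, A. (2006). From graph to manifold Laplacian: The convergence rate. *Applied and Computational Harmonic Analysis*, **21**, 128–134.

Stein, E. M., & Weiss, G. (1971). *Introduction to Fourier analysis on Euclidean spaces*. Princeton: Princeton University Press.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, **10**, 1040–1053.

Wasilkowski, G. W., & Woźniakowski, H. (2007). The power of standard information for multivariate approximation in the randomized setting. *Mathematics of Computation*, **76**, 965–988.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

Xu, L., Krzyżak, A., & Yuille, A. (1994). On radial basis function nets and kernel regression: Statistical consistency, convergence rates, and receptive field size. *Neural Networks*, **7**, 609–628.

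## APPENDIX: THE PROOFS OF THEOREMS

Throughout, $\tau=n^{-1/d}$ and $\delta_x$ is the unit mass at $x$. We use the fact that finitely many moments of a function in $C_c^\infty(B_1)$ can be prescribed arbitrarily.

**LEMMA 2.** *Let $k$ satisfy (4), and let $g\in L_2(Q_{2\eta})$ be fixed. There is a random signed measure $\lambda$ on $\{X_1,\dots,X_n\}\cap Q_{3\eta}$ such that*

$$E\|k*g-k*\lambda\|^2\le CB\tau^{2s}\|g\|^2.$$

*Proof.* For bounded $n$ take $\lambda=0$ and use $\|k*g\|\le\|k\|\,\|g\|_{L_1}$. So let $n$ be large.

Put $r=s-d/2$ and fix an integer $\ell>r$. Choose $\psi\in C_c^\infty(B_1)$ with $|1-\hat\psi(\xi)|\le C\min(1,|\xi|^\ell)$, and let $\psi_t=t^{-d}\psi(\cdot/t)$. Applying (4) on $t|\xi|\ge1$ and on the shells $2^{-j}\le t|\xi|<2^{1-j}$ gives

$$\|k-k*\psi_t\|^2\le CBt^{2r}\sum_{j\ge0}4^{-(\ell-r)j}\le CBt^{2r}.\tag{A.1}$$

Let $J=\lfloor(\log_2n)/(4d)\rfloor$. For $1\le j\le J$, put $t_j=4^j\tau$ and take disjoint index sets $I_j$ of sizes $n_j=\lfloor2^{-j}n\rfloor$. Then $n_jt_j^d\ge2^{j-1}$ and $\sum_jt_j\le2\sqrt\tau\le\eta$. Starting from $g_0=g$, define

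$$\lambda_j=\frac1{n_j}\sum_{i\in I_j}\frac{g_{j-1}(X_i)}{p(X_i)}\,\delta_{X_i},\qquad \nu_j=g_{j-1}\,dx-\lambda_j,\qquad g_j=\psi_{t_j}*\nu_j .$$

All of these are supported in $Q_{3\eta}$. Given the earlier blocks, $\nu_j$ has mean zero. Put $m_j=E\|g_j\|^2$. Integrating the conditional variance shows that, for every $b\in L_2$,

$$E\|b*\nu_j\|^2\le\frac{\|b\|^2m_{j-1}}{p_0n_j}.\tag{A.2}$$

With $b=\psi_{t_j}$ we get $m_j\le C2^{-j}m_{j-1}$. Hence $m_j\le C^j2^{-j(j+1)/2}\|g\|^2$.

For $\lambda=\sum_j\lambda_j$, telescoping gives

$$k*g-k*\lambda=\sum_{j=1}^J(k-k*\psi_{t_j})*\nu_j+k*g_J .$$

By (A.1) and (A.2), the $j$th summand has mean squared norm at most $CB\tau^{2s}2^{(4r+1)j}m_{j-1}$. The square roots of these bounds sum to at most $C\sqrt B\,\tau^s\|g\|$. Finally, $E\|k*g_J\|^2\le CBm_J$, and $C^J2^{-J(J+1)/2}$ decreases faster than every power of $n$. ■

*Proof of Lemma 1.* Let $K\ge c$ on $B_{r_0}$, with $r_0\le1$. In a grid of cubes of diameter $r_0h/2$, at most $Ch^{-d}$ cubes meet $Q$, and each of them has probability at least $ch^d$. By Chernoff's bound, outside an event of probability $Ch^{-d}e^{-cnh^d}$, each contains at least $cnh^d$ centers. Therefore

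$$S:=\sum_IS_I\ge c\quad\text{on }Q\tag{A.3}$$

outside that event. On the exceptional event take $w=0$.

Otherwise, any signed measure $\lambda$ on the centers defines a net $f_n=(K_h*\lambda)/S$, and

$$\int_Q|f-f_n|^2d\mu\le C\|fS-K_h*\lambda\|_Q^2.$$

For each half $I$, condition on $(X_i)_{i\in I}$ and apply Lemma 2 to $g_I$ and the centers of the other half. Call the resulting measure $\lambda_I$. On $Q$ we have $K_h*(g_I-\lambda_I)=k*(g_I-\lambda_I)$. Take $\lambda=\sum_I\lambda_I$ and use the triangle inequality. ■

**LEMMA 3.** *Let $\sigma^2=\int a^2d\mu<\infty$ and $\nu=n^{-1}\sum_{i\in I}a(X_i)\delta_{X_i}$. There is a random $\gamma\in L_2$, depending only on $(X_i)_{i\in I}$, such that $E\|\gamma\|^2\le C\sigma^2$ and, for every $b\in L_1\cap L_2$,*

$$E\|b*(\nu-\gamma)\|^2\le\frac{C\sigma^2}n\int_{|\xi|>1/\tau}|\hat b|^2d\xi .$$

*Proof.* The mean of $\nu$ is the function $v=(|I|/n)ap$, and $\|v\|^2\le p_1\sigma^2$. For every $\xi$, $E|\hat\nu(\xi)-\hat v(\xi)|^2\le\sigma^2/n$. Define

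$$\hat\gamma=\hat v+(\hat\nu-\hat v)I_{\{|\xi|\le1/\tau\}}.$$

The ball $|\xi|\le1/\tau$ has volume $Cn$, so both claims follow from Plancherel's theorem. ■

**LEMMA 4.** *Let $k\in L_1$ and $u\in L_2$ have compact supports whose sum lies in $B_L$. Put $a_j=\max_{|\alpha|=j}\|(x^\alpha k)*u\|$. If $A>0$ and $A\ge\max(a_0,\dots,a_{m+1})$, then*

$$\max_{j\le m}a_j\le(2L+1)\,A\,(a_0/A)^{2^{-m}}.$$

*Proof.* Let $T,T',T''$ be convolution with $x^\alpha k$, $x_lx^\alpha k$, and $x_l^2x^\alpha k$. Then $T'=x_lT-Tx_l$ and $T''=x_lT'-T'x_l$. Hence

$$\|T'u\|^2=\langle Tu,x_lT'u\rangle-\langle T(x_lu),T'u\rangle .$$

The first term is at most $L\|Tu\|\,\|T'u\|$ in modulus. In the second, pass to Fourier transforms, take absolute values, and exchange the two multipliers. This bounds it by

$$\|Tu\|\,\|T'(x_lu)\|\le\|Tu\|\big(L\|T'u\|+\|T''u\|\big).$$

Thus $a_{j+1}^2\le a_j(2La_{j+1}+a_{j+2})\le(2L+1)Aa_j$ for $j<m$. The numbers $b_j=a_j/[(2L+1)A]$ satisfy $b_{j+1}\le\sqrt{b_j}$ and $b_0\le a_0/A\le1$. The claim follows. ■

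**LEMMA 5.** *Let $K$ have order $s$, and fix $h\le\eta$. There is a bounded linear map $F\mapsto g$ from $H^s$ to $L_2(Q_{2\eta})$ such that $K_h*g=F$ almost everywhere on $Q$.*

*Proof.* Constants may depend on $h$. Write $K_h=k_0+k_1$, where $k_j=(K_j)_h$.

*Step 1: the compactly supported part.* Let $\chi\in C_c^\infty(B_2)$ equal one on $B_1$, so that $x^\alpha k_0=(x^\alpha\chi)k_0$. We have $|\hat k_0|\le C\langle\xi\rangle^{-s}$ and $\int\langle\zeta\rangle^s|\widehat{x^\alpha\chi}|\,d\zeta\le C3^{|\alpha|}$. Therefore

$$|\partial^\alpha\hat k_0(\xi)|\le C3^{|\alpha|}\langle\xi\rangle^{-s}\quad\text{for all }\alpha,\xi.\tag{A.4}$$

For large $|\xi|$, (5) gives a point $\zeta$ with $|\zeta-\xi|\le1/h$ and $|\hat k_0(\zeta)|\ge c\langle\xi\rangle^{-s}$. Expand the entire function $\hat k_0$ about $\xi$. By (A.4), the terms of degree above $m$ contribute at most $C\langle\xi\rangle^{-s}\sum_{j>m}(3d/h)^j/j!$ at $\zeta$. So, for a sufficiently large fixed $m$,

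$$\sum_{|\alpha|\le m}|\partial^\alpha\hat k_0(\xi)|\ge c\langle\xi\rangle^{-s}.\tag{A.5}$$

A nonzero entire function vanishes to bounded order on a compact set. After increasing $m$, (A.5) therefore holds for all $\xi$.

Let $0\ne u\in L_2(Q)$ and apply Lemma 4 to $k_0$. By (A.4) we may take $A=C\|u\|_{H^{-s}}$. By (A.5), $\max_{j\le m}a_j\ge cA$. Hence $a_0\ge cA$, that is,

$$\|u\|_{H^{-s}}\le C\|k_0*u\|.\tag{A.6}$$

*Step 2: the tail.* We claim that

$$\|u\|_{H^{-s}}\le C\|K_h*u\|_{Q_{2\eta}}\quad\text{for all }u\in L_2(Q).\tag{A.7}$$

If not, there are $u_j\in L_2(Q)$ with $\|u_j\|_{H^{-s}}=1$ and $\|K_h*u_j\|_{Q_{2\eta}}\to0$. Pass to a subsequence converging weakly in $H^{-s}$ to a distribution $u$ supported in $Q$.

Since $k_1$ is smooth, $k_1*u_j$ converges pointwise and boundedly on $Q_{2\eta}$. The functions $k_0*u_j$ are supported in $Q_\eta$, so they converge in $L_2$. By (A.6), $u_j\to u$ in norm. Thus $u\ne0$.

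Now $K_h*u$ vanishes in the interior of $Q_{2\eta}$ and is real analytic outside $Q_\eta$. Every component of the complement of $Q_\eta$ meets the interior of $Q_{2\eta}$. Hence $K_h*u=0$ on $R^d$, and $\hat K_h\hat u=0$ almost everywhere. But $\hat K_h$ is a nonzero element of $L_2$ and $\hat u$ is entire. So $u=0$, a contradiction.

*Step 3: duality.* By (A.7), the functional $(K_h*u)|_{Q_{2\eta}}\mapsto\langle F,u\rangle$ is well defined and has norm at most $C\|F\|_{H^s}$. Let $g$ represent it in the closure of its domain in $L_2(Q_{2\eta})$. Since $K$ is even, $\langle F,u\rangle=\langle K_h*g,u\rangle$ for all $u\in L_2(Q)$. ■

*Proof of Theorem 1.* (A) First let $\|f\|_{H^s}\le1$. Keep the notation $K_h=k_0+k_1$. For a half $I$, apply Lemma 3 with $a=1$, so that $S_I=K_h*\nu$. Then

$$fS_I=F_I+f\cdot\big(k_0*(\nu-\gamma)\big),\qquad F_I=f\cdot(k_0*\gamma+k_1*\nu).$$

Since $s>d/2$, the space $H^s$ is an algebra and embeds in $L_\infty$. Moreover, $\|k_0*\gamma\|_{H^s}\le C\|\gamma\|$, and each derivative of $k_1*\nu$ has a deterministic bound. Lemma 3 therefore gives

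$$E\|F_I\|_{H^s}^2\le C,\qquad E\|fS_I-F_I\|^2\le\frac Cn\int_{|\xi|>1/\tau}|\xi|^{-2s}d\xi\le C\tau^{2s}.$$

Lemma 5 supplies $g_I$ with $K_h*g_I=F_I$ on $Q$ and $E\|g_I\|^2\le C$. Let $\chi\in C_c^\infty$ equal one on $Q-Q_{3\eta}$. The function $k=k_0+\chi k_1$ satisfies (4), so Lemma 1 yields $\mathcal E_n(f,h)\le C\tau^{2s}$. This proves (A) for $q\ge s$.

For $q<s$, write $f=f'+f''$, where the transform of $f'$ is $\hat fI_{\{|\xi|\le1/\tau\}}$. Then

$$\|f'\|_{H^s}\le C\tau^{q-s}\|f\|_{H^q},\qquad\|f''\|\le C\tau^q\|f\|_{H^q}.$$

The seminorm property of $\mathcal E_n^{1/2}$ completes the proof.

(B) Rescale a fixed smooth bump to obtain $2n$ functions $b_j$ with disjoint supports in $Q$, orthonormal in $L_2(Q,\mu)$, with $\|b_j\|_{H^q}\le Cn^{q/d}$. For every subspace $V$ of dimension at most $n$, Bessel's inequality gives $\sum_j\operatorname{dist}^2(b_j,V)\ge n$. Apply this to the random space of nets and take expectations. Some $b_j$ has expected squared distance at least $1/2$. Divide it by its $H^q$ norm. ■

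*Proof of Theorem 2.* Substitute $h_n$ in Theorem 5, which is proved below. Since $nh_n^d=n^{q/(q+s)}$, the exponential term is negligible. For the finitely many $n$ with $h_n>\eta$, take $w=0$. ■

*Proof of Theorem 3(A).* We may assume that $\int K=1$, that $h=h_n\le\eta$, and, after multiplication by a fixed cutoff, that $f$ is supported in $Q_\eta$. Let $\|f\|_{H^q}\le1$.

The function $F=f\cdot(K_h*p)$ satisfies $\|F\|_{H^q}\le C$. Choose $L\in C_c^\infty(B_1)$ with $\hat K\hat L=1+O(|\xi|^m)$ at the origin. Define $w=(L_h*F)/p$ on $Q_{2\eta}$ and $w=0$ elsewhere. Then

$$\|w-f\|\le p_0^{-1}\big(\|L_h*F-F\|+\|f\|\sup|K_h*p-p|\big)\le Ch .$$

Use the weights $w_i=w(X_i)$, and put

$$T(x)=\frac1n\sum_i\big(w(X_i)-f(x)\big)K_h(x-X_i).$$

Its mean is $K_h*L_h*F-F$, whose norm is at most $Ch^q$ by Plancherel's theorem. Since $m\ge2$, we have $\int|x|^2K^2<\infty$. Therefore

$$E\|T-ET\|^2\le\frac{p_1}n\int K_h(t)^2\,\|w-f(\cdot+t)\|^2dt\le\frac{Ch^2}{nh^d}.$$

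Thus $E\|T\|^2\le Cn^{-\theta}$. When (A.3) holds, $f_n-f=T/S$ on $Q$; otherwise use zero weights. Since $q>1$, $nh^d$ is a positive power of $n$, and the exceptional event is negligible.

For signed $K$, we have $ES=K_h*p\ge3p_0/4$ on $Q$ for large $n$. Bernstein's inequality gives $P\{S(x)<p_0/2\}\le e^{-cnh^d}$ for each $x\in Q$. The clipped error is at most $2|T(x)|/p_0$ when $S(x)\ge p_0/2$, and at most $2M$ otherwise. Square and integrate. ■

*Proof of Theorem 3(B).* We add very fine oscillations to a smooth kernel. They create an error for narrow fields and rule out large weights for wide ones.

Let $A=\{1/2<|x|<1\}$. Fix smooth radial functions $0\le\beta\le G^{[0]}\le1$ with $\{\beta>0\}=A$. Here $G^{[0]}$ is radially nonincreasing, equals one on $B_{1/2}$, and vanishes outside $B_1$. Put

$$G^{[k]}=G^{[k-1]}+a_k\,\beta\cos(\omega_k|x|^2),\qquad K=\lim_kG^{[k]},\qquad0<a_k\le2^{-k-1}.$$

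All these functions lie between $G^{[0]}/2$ and $3G^{[0]}/2$. So $K$ is a continuous kernel, and it satisfies condition (8) of XKY. The parameters are chosen in the order $a_1,n_1,\omega_1,a_2,n_2,\omega_2,\dots$

At stage $k$ write $G=G^{[k-1]}$ and $a=a_k$. Let $n=n_k$ be large; how large will depend only on $G$, $a$, $k$, and the fixed data. Put

$$h_*=n^{-1/(2q+d-2)},\qquad\kappa=n^{1/k}/h_*,\qquad f(x)=x_1+\kappa^{-q}\cos\kappa x_2 .$$

Let $f^{[k]}$ be $f$ times a fixed smooth cutoff equal to one on $Q$. These functions are bounded in $H^q$. We work on the event that:

- the centers lie in the support of $p$ and are at mutual distances at least $n^{-3}$;
- at least $cn$ centers lie in $B_{1/4}$;
- each cube of the grid of side $\tau$ contains at most $\log n$ centers.

Union bounds and binomial tail bounds show that its probability tends to one. Fix any $h$ and $w$, and let $e=\|f-f_n\|_Q$.

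*Step 1: extreme widths.* There is a constant $h_1$ such that the net is constant on $Q$ for $h>h_1$. For $h<c_0\tau$, it vanishes outside a set of volume $Cc_0^d$. With $c_0$ small, $e\ge c$ in both cases. So assume $c_0\tau\le h\le h_1$, and put

$$T(x)=\sum_i(w_i-f(x))\,K\big((x-X_i)/h\big).$$

The denominator $\sum_iK((x-X_i)/h)$ is at most $2n$ and at most $Cnh^d\log n$. Hence

$$\|T\|_Q\le e\min(2n,\ Cnh^d\log n).\tag{A.8}$$

*Step 2: the oscillations do not cancel.* Write $G_i=G((\cdot-X_i)/h)$, define $\beta_i$ likewise, and let $T_0=\sum_i(w_i-f)G_i$. We show that, for any given $n$, the parameters $\omega_k$ and $a_l$, $l>k$, can be chosen so that

$$16\|T\|_Q^2\ge\|T_0\|_{B_3}^2+a^2\sum_i\|(w_i-f)\beta_i\|_{B_3}^2\tag{A.9}$$

for all admissible centers, widths, and weights. In this step $c_n,C_n$ may depend on $n$ and on the earlier choices.

Let $\rho_i$ be the distance from the origin to $X_i+hA$. Divide $[3,4]$ into $n+1$ equal intervals. The interior of one of them contains no $\rho_i$; let $\rho$ be its right endpoint. For the rest of this step, norms and inner products are taken on $B_\rho$.

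Call $i$ *active* if $\rho_i<\rho$; then $\rho_i\le\rho-1/(n+1)$. For an inactive $i$, $\beta_i=0$ and $G_i$ is constant on $B_\rho$. If no index is active, then $T=T_0$ on $B_\rho$ and (A.9) holds. Otherwise put

$$W=1+\max_{i\text{ active}}|w_i|,\qquad V=\sum_i\|(w_i-f)\beta_i\|^2 .$$

For active $i$, the functions $\beta_i$ and $f\beta_i$ are linearly independent on $B_\rho$, and $(X_i,h,\rho)$ ranges over a compact set. Hence $V\ge c_nW^2$.

On $B_\rho$, $T_0$ is a linear combination of $1$, $f$, and the active $G_i$ and $fG_i$. Every coefficient except that of $1$ is at most $C_nW$ in modulus. The coefficient of $1$ is therefore at most $C_n(W+\|T_0\|)$.

Let $\phi_i=|x-X_i|^2/h^2$ and $T_1=\sum_i(w_i-f)\beta_i\cos\omega_k\phi_i$. The phases $\phi_i$, $2\phi_i$, and $\phi_i\pm\phi_j$ ($i\ne j$) form a compact family of polynomials, each with at most one critical point. For such phases, $\int be^{i\omega\phi}dx\to0$ as $\omega\to\infty$, uniformly over the family and over $b$ in a compact subset of $L_1$. Indeed, approximate $b$ by a smooth compactly supported function vanishing near the critical point, integrate by parts, and use a finite cover of the parameters.

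It follows that, uniformly as $\omega_k\to\infty$,

$$|\langle T_0,T_1\rangle|\le o(1)\,W(W+\|T_0\|),\qquad\big|\|T_1\|^2-V/2\big|\le o(1)\,W^2 .$$

Since $V\ge c_nW^2$, we can fix $\omega_k$ so that $\|T_0+aT_1\|^2\ge(\|T_0\|^2+a^2V)/4$. Also,

$$\|T-T_0-aT_1\|\le C_nW\sum_{l>k}a_l.$$

We require the later amplitudes to be so small that this is at most $a\sqrt V/4$. This proves (A.9).

*Step 3: $h\le h_*$.* If $X_i\in B_{1/4}$, then $\beta_i\ge c$ on a cube of side $ch$ inside $B_3$. Since $\partial_1f=1$, we have $\|(w_i-f)\beta_i\|_{B_3}^2\ge ch^{d+2}$ for any $w_i$. By (A.8), (A.9), and $d\ge2$,

$$e^2\ge\frac{ca^2}{nh^{d-2}\log^2n}\ge\frac{ca^2n^{-\theta}}{\log^2n}.$$

*Step 4: $h>h_*$.* We may assume $e\le1$. If $X_i+hA$ meets $B_1$, then $\|\beta_i\|_{B_3}^2\ge ch^d\ge c/n$, because $h\le h_1$. For these indices, (A.8) and (A.9) give $|w_i|\le C+Cn^{3/2}/a\le n^2$. All other $G_i$ are constant on $B_1$. Write

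$$T_0=P-\kappa^{-q}D\cos\kappa x_2,\qquad P=\sum_i(w_i-x_1)G_i,\qquad D=\sum_iG_i .$$

On $B_1$ we have $D\le2n$ and, for $j\ge1$, $|\partial_2^jP|+|\partial_2^jD|\le C_{j,G}\,n^3h^{-j}$.

Fix $0\le\chi\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. Let $\Theta=\kappa^{-1}\partial_2(\chi\sin\kappa x_2)$, so that $\|\Theta\|\le C$. Use $\cos^2t=(1+\cos2t)/2$ and integrate the oscillatory terms by parts in $x_2$. Only derivatives of $P$ occur, and for every $j\ge1$ we obtain

$$\int T_0\Theta\,dx=-\frac{\kappa^{-q}}2\int D\chi\,dx+O_{j,G}\big(n^3(\kappa h)^{-j}\big).$$

Here $\int D\chi\ge cnh^d$ and $\kappa h\ge n^{1/k}$. Taking $j$ large, and then $n$ large, gives $\|T_0\|_{B_3}\ge c\kappa^{-q}nh^d$. By (A.8) and (A.9),

$$e^2\ge\frac{c\,\kappa^{-2q}}{\log^2n}=\frac{c\,n^{-\theta-2q/k}}{\log^2n}.$$

In every case $p_0e^2\ge n^{-\theta-3q/k}$ once $n$ is large. ■

*Proof of Theorem 4.* We use Theorem 1 of Mourtada et al. (2021). It concerns $N'$ i.i.d. pairs $(Z,Y')\in R^n\times R$ with $E\{Y'^2|Z\}\le M^2$. It states that the minimum norm linear least squares predictor, clipped to $[-M,M]$, has expected squared risk at most that of the best linear predictor plus $8M^2n/(N'+1)$.

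Condition on the centers. Let $Z$ be the vector of the $n$ normalized basis functions at $X$, multiplied by $I_Q(X)$, and let $Y'=YI_Q(X)$. Apply the theorem to the remaining $N-n$ samples. Subtract $E\{I_Q(X)(Y-f(X))^2\}$ from both sides and average over the centers. This gives

$$\mathcal R_{n,N}\le\mathcal E_n(f,h)+\frac{8M^2n}{N-n+1}.$$

Part (B) now follows from Theorem 1(A).

For (A), Theorems 1 and 5 show that $\mathcal E_n(f,h)\to0$ for $f\in C_c^\infty$. Such functions are dense in $L_2(Q,\mu)$. The seminorm property extends the conclusion to every $f$ in that space. ■

*Proof of Theorem 5.* Let $\|f\|_{H^q}\le1$ and $m=\lceil q\rceil$.

*Step 1: polynomial factors can be absorbed.* We claim that for each $|\alpha|<m$ there is a linear map $\gamma\mapsto g$ from $L_2$ to $L_2(Q_\eta)$ with

$$\|g\|\le C\|\gamma\|,\qquad\|(x^\alpha K_h)*\gamma-K_h*g\|_Q\le Ch^m\|\gamma\|.\tag{A.10}$$

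Put $k=K_hI_{B_\eta}$. For $u\in L_2(Q)$, define $a_j$ as in Lemma 4, and let $A=\max(a_0,\dots,a_m)$. If $A=a_m$, Young's inequality gives $A\le Ch^m\|u\|$. Otherwise Lemma 4, with $m-1$ in place of $m$, gives $A\le Ca_0$. In both cases, uniformly in $h$,

$$\|(x^\alpha k)*u\|\le C\big(\|k*u\|+h^m\|u\|\big).$$

The function $x^\alpha k$ is even or odd. So the functional

$$(k*u,\ h^mu)\longmapsto\langle(x^\alpha k)*\gamma,\,u\rangle$$

has norm at most $C\|\gamma\|$ on a subspace of $L_2(Q_\eta)\oplus L_2(Q)$. Let $(g,v)$ represent it in the closure of that subspace. Then $(x^\alpha k)*\gamma=k*g+h^mv$ on $Q$. By rapid decrease, both $K_h-k$ and $x^\alpha(K_h-k)$ have $L_1$ norm at most $Ch^m$. This proves (A.10).

*Step 2: expansion of $fS_I$.* Define $r(x,y)$ by

$$f(x)=\sum_{|\alpha|<m}\frac{\partial^\alpha f(y)}{\alpha!}(x-y)^\alpha+r(x,y).$$

For real $z$, $|e^{iz}-\sum_{j<m}(iz)^j/j!|\le C|z|^q$. Plancherel's theorem therefore gives $\int r(y+t,y)^2dy\le C|t|^{2q}$.

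Let $\nu_\alpha$ and $\gamma_\alpha$ be given by Lemma 3 with $a=\partial^\alpha f/\alpha!$. Then

$$fS_I=\sum_{|\alpha|<m}(x^\alpha K_h)*\nu_\alpha+Z,\qquad Z(x)=\frac1n\sum_{i\in I}r(x,X_i)K_h(x-X_i).$$

Separating the mean and the variance of $Z$, and using $nh^d\ge1$, we get

$$E\|Z\|^2\le C\Big(\int|t|^qK_h\,dt\Big)^2+\frac Cn\int|t|^{2q}K_h^2\,dt\le Ch^{2q}.$$

By Lemma 3 and the smoothness assumption, $E\|\gamma_\alpha\|^2\le C$ and

$$E\|(x^\alpha K_h)*(\nu_\alpha-\gamma_\alpha)\|^2\le\frac C{nh^d}\Big(\frac h\tau\Big)^{d-2s}=C(nh^d)^{-2s/d}.$$

Apply (A.10) to each $\gamma_\alpha$, and let $g_I$ be the sum of the resulting functions. Then

$$E\|g_I\|^2\le C,\qquad E\|fS_I-K_h*g_I\|_Q^2\le C\big\{h^{2q}+(nh^d)^{-2s/d}\big\}.$$

Finally, $K_h$ satisfies (4) with $B=Ch^{-2s}$, because $1+hR\ge h(1+R)$. Lemma 1 completes the proof. ■

*Verification of the examples in Section 4.3.* We use two classical asymptotic formulas as $|\xi|\to\infty$ (see Stein & Weiss, 1971, Chapter IV). For $b\ge0$ and $r>0$, the transform of $(r^2-|x|^2)^bI_{B_r}$ is

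$$c_{b,r}\,|\xi|^{-b-(d+1)/2}\{\cos(r|\xi|-\vartheta_b)+o(1)\},\qquad c_{b,r}\ne0 .$$

Let $\chi\in C_c^\infty(B_1)$ be radial and equal to one near the origin. For $b>0$, the transform of $\chi|x|^b$ is $|\xi|^{-d-b}\{c_b+o(1)\}$, where $c_b\ne0$ unless $b$ is an even integer.

The first formula gives the first two rows of the table, with $K_1=0$. For the last two rows, take $K_0=\chi K$ and expand $K$ in powers of $|x|^b$ until the remainder has more than $d+b$ continuous derivatives. The term $-\chi|x|^b$ dominates the transform.

Now let $K$ have a piecewise smooth profile with break points $r_i>0$. Up to a compactly supported remainder of any prescribed smoothness, $K$ is a finite combination of the functions $(r_i^2-|x|^2)^jI_{B_{r_i}}$, $j\ge0$, and $\chi|x|^j$, $j$ odd. If all coefficients vanish at every order, then $K$ agrees almost everywhere with a $C^\infty$ function. Otherwise

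$$\hat K(\xi)=|\xi|^{-s}\{P(|\xi|)+o(1)\},$$

where $s\ge(d+1)/2$ and $P$ is a nonzero trigonometric sum with frequencies among $0$ and the $r_i$. Translation preserves the moduli of the complex coefficients of $P$. By equivalence of norms in finite dimensions, the maximum of $|P|$ over intervals of length two is bounded below uniformly. This is (5). ■
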